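# SAFETY VERIFICATION OF POMDPS WITHOUT RECORDED ACTIONS: QUADRATIC CONTROLLER MEMORY IS NECESSARY AND SUFFICIENT TO CERTIFY EVERY OTHER CONTROLLER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown partially observable Markov decision process (POMDP) runs under a known finite-state controller, and only its observations are recorded. Such data can certify the safety of the controller that produced them. We ask when they can certify every other controller as well. For communicating POMDPs with at most $n$ states, action set $\mathcal U$ and a positive observation kernel, we show that the smallest logging controller with this property has $\Theta(|\mathcal U|n^2)$ states, whatever the number of observation symbols. Its action probabilities can be kept arbitrarily close to those of a given memoryless controller. Randomization is essential, although its outcomes are never recorded: deterministic controllers need $|\mathcal U|^{\Theta(n)}$ states. Controllers without feedback fail at every size. When the kernels are bounded away from zero, one observation trajectory gives PAC safety certificates for all controllers and all automaton specifications at once, at rate $N^{-1/2}$ and with no condition on Hankel singular values.

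## 1 INTRODUCTION

Anonymous (2027) showed that the safety of an unknown POMDP under a fixed probabilistic finite-state controller (FSC) can be certified from observations alone. The method learns a weighted finite automaton (WFA) for the whole closed loop, and uses neither the actions nor the controller states. Its certificate therefore concerns one controller, and says nothing once that controller is replaced.

This limitation can lie in the data. For the single-trajectory example of that paper, we exhibit a second POMDP with exactly the same observation law. Under the controller that always plays "recover", one POMDP is safe and the other is not (Appendix E).

We ask whether a better logging controller removes the ambiguity. Is there an FSC whose observation law determines the safety of every $n$-state POMDP under every other FSC, and how much memory does it need? The difficulty is that the analyst sees only averages over unrecorded action sequences, applied to an unobserved state that is correlated with the controller's memory. Three lines of work bear on this question.

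**Related work: Learning controlled systems with recorded actions.** Azizzadenesheli et al. (2016) and Balle & Maillard (2017) learn partially observable environments from action-observation trajectories, under memoryless and finite-state policies respectively. Jajoo (2026) proves sample lower bounds for off-policy evaluation under history-dependent logging. With recorded actions our memory question is trivial, since one state playing uniformly random actions identifies the input-output behaviour.

**Related work: Hidden actions and closed-loop identifiability.** Lachapelle (2025) identifies latent actions from pairs of consecutive states. Schur (2026) identifies latent actions and dynamics using diversity among demonstrators. Bian et al. (2026) study off-policy evaluation when actions are not perfectly recorded. In these works the dynamics are conditioned on an observed state. The closest precedent for our question is in linear system identification, where a controller of high enough order can replace external excitation (Gevers et al., 2009). We know of no corresponding memory bound for POMDPs.

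**Related work: Generic experiments and identity testing.** Sontag (2002) showed that $2p+1$ generic experiments suffice to identify an analytic system with $p$ parameters. Heintz & Schnorr (1980) used a similar dimension count for polynomial identity testing. We borrow this count, and we track spans layer by layer as in Raz & Shpilka (2005). An experiment on a POMDP may last $2n-1$ steps, so giving each experiment its own controller states would cost order $|\mathcal U|n^3$. Our controller spends two states per experiment, by letting each experiment continue as a hidden random mixture of the earlier ones. The lower bounds use noncommutative branching programs (Nisan, 1991) and the combination lock of Moore (1956).

**Summary of the contributions of the paper.** **(1)** We determine, up to absolute constants, the memory a logging controller needs for its observations to certify all controllers. **(2)** We prove an exponential gap between probabilistic and deterministic controllers, and show that feedback is necessary. **(3)** We prove that the identification is Lipschitz stable, which gives simultaneous PAC certificates.

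Section 2 sets up the problem, Section 3 presents the results, and Section 4 discusses their limits. The Appendices contain the remaining proofs and the numerical example.

## 2 Problem Formulation

### 2.1 Notation

The action set $\mathcal U$ and the observation set $\mathcal O$ are finite, each with at least two elements. We fix distinct symbols $a,b\in\mathcal O$. Let $\Sigma=\mathcal U\times\mathcal O$. A word over $\Sigma$ is also written $(\bar u,v)$, where $\bar u$ and $v$ are its action and observation parts. The empty word is $\epsilon$. For matrices indexed by letters, $A_{\sigma_1\cdots\sigma_t}=A_{\sigma_t}\cdots A_{\sigma_1}$.

Stochastic matrices have column sums one. For such a matrix $G$, put $\tau(G)=\prod_{\lambda\ne1}|1-\lambda|$, where $\lambda$ runs over the eigenvalues of $G$ with multiplicity. For a function $f$ on $\mathcal O^*$, put $\|f\|_L=\sum_{v\in\mathcal O^L}|f(v)|$.

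### 2.2 Plants under Finite-State Controllers

A *plant* $\mathcal P$ has a finite state set $\mathcal X$, a transition kernel $P(x'\mid x,u)$ and an observation kernel $Z(o\mid x',u)$. Define
$$[A_{u,o}]_{x',x}=P(x'\mid x,u)Z(o\mid x',u),\qquad \bar P=|\mathcal U|^{-1}\sum_{u,o}A_{u,o}.$$
Let $\mathfrak P_n$ be the class of plants with at most $n$ states, with $Z>0$, and with $\bar P$ irreducible (that is, the plant is communicating). Let $\mathfrak P_{n,\gamma}$ be the subclass in which every entry of $P$ and $Z$ is at least $\gamma>0$.

Let $\pi$ be the stationary distribution of $\bar P$. The *response function* of the plant is
$$R(w)=\mathbf 1^\top A_w\pi,\qquad w\in\Sigma^*.$$
Thus $R(\bar u,v)$ is the probability of observing $v$ when the actions $\bar u$ are applied from $\pi$. Two plants are *equivalent* if they have the same response function.

An FSC has a finite state set $\mathcal S$, an action kernel $\varphi(u\mid s)$ and an update kernel $\eta(s'\mid s,o)$. It is *deterministic* if both kernels consist of point masses, and *feedback-free* if $\eta$ does not depend on $o$. Put
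$$[K_{u,o}]_{s',s}=\varphi(u\mid s)\eta(s'\mid s,o),\qquad g_s(\bar u\mid v)=\mathbf 1^\top K_{(\bar u,v)}e_s.$$
So $g_s(\cdot\mid v)$ is the law of the actions when the FSC starts in $s$ and is fed $v$.

The closed loop is a hidden Markov model on $\mathcal X\times\mathcal S$ with matrices $A^{\mathcal Q}_o=\sum_uA_{u,o}\otimes K_{u,o}$. From an initial distribution $\mu_0=\sum_sx_s\otimes e_s$, its word probabilities are
$$M(v)=\mathbf 1^\top A^{\mathcal Q}_v\mu_0=\sum_s\sum_{\bar u}g_s(\bar u\mid v)\,\mathbf 1^\top A_{(\bar u,v)}x_s.\tag{1}$$

### 2.3 Safety under a Target Controller

A *task* consists of a target FSC with initial distribution $\nu_0$, a language $\mathcal L_{\rm safe}\subseteq\mathcal O^*$ recognized by a deterministic finite automaton, a horizon $T$, and a tolerance $\delta_{\rm unsafe}\in(0,1)$. Start the target closed loop from $\pi\otimes\nu_0$ and set
$$p_T=\lim_{k\to\infty}\frac1k\sum_{t<k}\mathbb P(\mathbf O_{t+1:t+T}\in\mathcal L_{\rm safe}),\qquad \Delta_T=p_T-(1-\delta_{\rm unsafe}).$$
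The task is *safe* if $\Delta_T\ge0$. When the target loop has a unique stationary distribution, $p_T$ is the stationary safety probability of Anonymous (2027). By Equation 1, equivalent plants have the same $p_T$ in every task. Corollary 3.7 gives the converse.

### 2.4 Verification without Recorded Actions

The data are generated under a known *logging* FSC, in either regime of Anonymous (2027). In the first, we see $N$ independent observation sequences of length $L$ from a common, unknown initial distribution. In the second, we see one stationary observation sequence of length $N+L-1$.

**Definition 2.1 (Universal controller).** An FSC is *$n$-universal* if any two plants in $\mathfrak P_n$ whose closed loops have the same word probabilities, for some choice of initial distributions, are equivalent.

Let $s_{\rm rand}(n)$ be the least number of states of an $n$-universal FSC, and let $s_{\rm det}(n)$ be the same minimum over deterministic FSCs.

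## 3 Main Result

**Theorem 3.1 (Memory of universal controllers).** *For $n\ge16$:*

1. $|\mathcal U|n^2/1024<s_{\rm rand}(n)\le19\,|\mathcal U|n^2$.
2. $|\mathcal U|^{\lfloor n/4\rfloor-1}\le s_{\rm det}(n)\le(2n+2)\,|\mathcal U|^{2n-1}$.
3. *No feedback-free FSC is $n$-universal.*

*The upper bounds hold for all $n\ge1$. For every FSC ruled out by these statements, there are two inequivalent plants in $\mathfrak P_n$ with stationary closed loops that have the same observation law. In parts 1 and 2, all their kernels can be taken positive.*

The controller of part 1 also works with finitely many samples.

**Theorem 3.2 (Simultaneous PAC certificates).** *Fix $n$, $\gamma>0$, $\theta>0$ and a positive rational distribution $\varphi_0$ on $\mathcal U$. There are a length $L=O(|\mathcal U|n^2)$ and a logging FSC with at most $19|\mathcal U|n^2$ states, rational kernels, and all action probabilities within $\theta$ of $\varphi_0$, with the following property.*

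*For all $N$ and $\delta\in(0,1)$ there is a rule $\Gamma_N$, mapping the data and a task to $\{0,1\}$, such that for every plant in $\mathfrak P_{n,\gamma}$ and in either regime, with probability at least $1-\delta$, all tasks satisfy:*

1. *if $\Delta_T<0$, then $\Gamma_N=0$;*
2. *if $\Delta_T>0$ and $N\ge c_*\ln(2/\delta)/\Delta_T^2$, then $\Gamma_N=1$.*

*The constant $c_*$ depends only on $n$, $\gamma$, $T$, the alphabets and the two controllers.*

We first represent a pair of plants by one WFA. We then construct the logging controller, and after it the plants that defeat smaller controllers.

### 3.1 WFA Representation of a Pair of Plants

For plants $\mathcal P,\mathcal P'$ with at most $n$ states each, put
$$r=2n,\qquad B_\sigma=A_\sigma\oplus A'_\sigma,\qquad c=(\mathbf 1^\top,-\mathbf 1^\top),\qquad d(x)=\max_{|w|<r}|cB_wx|.$$
For a controller state $s$ and an observation word $v$, define the row vector
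$$\ell_{s,v}=\sum_{\bar u}g_s(\bar u\mid v)\,cB_{(\bar u,v)}.\tag{2}$$
Suppose the two plants start from the two halves of $x$. Then $d(x)$ measures what an experimenter who chooses the actions could detect. The averages $\ell_{s,v}x$ are what remains visible when the actions are hidden.

Words shorter than $r$ decide equivalence of the two halves (Paz, 1971). We need the following uniform consequence, proved in Appendix A.

**Lemma 3.3.** *For each $t$ there is a constant $C_t$, depending only on $t$, $n$ and the alphabets, such that for all $\mathcal P,\mathcal P'\in\mathfrak P_n$ and all nonnegative $x=(z,z')$,*
$$(\mathbf 1^\top z)\max_{|w|\le t}|R(w)-R'(w)|\le\frac{C_t\,d(x)}{\tau(\bar P)\tau(\bar P')}.$$

### 3.2 The Logging Controller

Let $J=9|\mathcal U|n^2$, and fix a positive rational distribution $\varphi_0$ on $\mathcal U$. The controller has an idle state $0$, counter states $[1],\dots,[J]$ and probe states $1,\dots,J$. This makes $2J+1\le19|\mathcal U|n^2$ states.

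| State | Action law | Next state |
|---|---|---|
| idle $0$ | $\varphi_0$ | $[1]$ on observing $b$; otherwise $0$ |
| counter $[j]$ | $\varphi_0$ | $[j+1]$ on observing $b$, if $j<J$; otherwise probe $j$ |
| probe $j$ | $\varphi_j$ | drawn from a law $\eta_j$ on $\{0,\dots,j-1\}$, whatever is observed |

We call $(\varphi_j,\eta_j)$ *row $j$*. Its coordinates are all but one entry of each of the two distributions.

The word $a^{J+1}$ sends every controller state to $0$, and $b^ja$ then leads to probe $j$. Since $Z>0$, these words occur with positive probability. Observation noise thus starts each probe at times that the analyst can recognize. Put $B^0_o=\sum_u\varphi_0(u)B_{u,o}$, and for a vector $x$ define
$$x_j=B^0_a(B^0_b)^jx,\qquad 1\le j\le J.\tag{3}$$

Call the rows *admissible* if there is a constant $\kappa_0$ such that, for all pairs of plants with at most $n$ states and all $x$,
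$$\min_{1\le j\le J}d(x_j)\le\kappa_0\max_{1\le j\le J,\ |v|<r}|\ell_{j,v}x_j|.\tag{4}$$
The next proposition is the main step of the upper bound. Its proof is in Appendix B.

**Proposition 3.4.** *If the coordinates of all rows are jointly algebraically independent over $\mathbb Q$, the rows are admissible. Moreover, the admissible choices contain a dense open set of full measure.*

**Theorem 3.5 (Lipschitz identification).** *Let the rows be admissible and let $L=2J+2n+1$. For each $t$ there is $\kappa_t$ such that, for all $\mathcal P,\mathcal P'\in\mathfrak P_n$ with $Z\ge\gamma$ and all initial distributions of the two closed loops,*
$$\max_{|w|\le t}|R(w)-R'(w)|\le\frac{\kappa_t\,\|M-M'\|_L}{\gamma^L\,\tau(\bar P)\tau(\bar P')}.$$

*Proof.* Since $a^{J+1}$ sends the controller to $0$, we have $A^{\mathcal Q}_{a^{J+1}}\mu_0=y\otimes e_0$ for some $y\ge0$. Define $y'$ in the same way and let $x=(y,y')$. By Equations 1 to 3,
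$$(M-M')(a^{J+1}b^jav)=\ell_{j,v}x_j.$$
For $|v|<r$ these words have length at most $L$, so $|\ell_{j,v}x_j|\le\|M-M'\|_L$. By Equation 4, some $j$ has $d(x_j)\le\kappa_0\|M-M'\|_L$. The first half of $x_j$ has mass $M(a^{J+1}b^ja)\ge\gamma^L$. Apply Lemma 3.3 to $x_j$. □

### 3.3 Plants Hidden from a Controller

A *branching program* is a directed graph with layers $0,\dots,k$, one node in each of the first and last layers, and edges only from one layer to the next. Each edge has a real weight that depends on an action. On input $u_1\cdots u_k$, the edges entering layer $i$ use the action $u_i$. The output is the sum, over all paths from the first node to the last, of the product of the weights.

**Proposition 3.6.** *Let a nonzero function $h:\mathcal U^k\to\mathbb R$ be computed by a branching program with $m$ nodes. There is a plant with $4m$ states and positive kernels such that:*

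1. *it is not equivalent to the one-state plant that emits uniform symbols;*
2. *under any FSC satisfying*
$$\sum_{\bar u\in\mathcal U^k}g_s(\bar u\mid a^k)\,h(\bar u)=0\quad\text{for all }s\in\mathcal S,\tag{5}$$
*every stationary closed loop emits independent uniform symbols.*

The plant is constructed in Appendix C. Equation 5 imposes only one linear condition on $h$ per controller state.

### 3.4 Proof of Theorem 3.1

*Part 1, upper bound.* Choose admissible rows. By Theorem 3.5, $M=M'$ implies $R=R'$.

*Part 1, lower bound.* Name two of the actions $0$ and $1$. Let $q=\lfloor\log_2n\rfloor-4$ and $k=2q+1$. The functions $h$ supported on $\{0,1\}^q\times\mathcal U\times\{0,1\}^q$ form a space of dimension $|\mathcal U|4^q>|\mathcal U|n^2/1024$.

Each such $h$ has a program with fewer than $2^{q+2}\le n/4$ nodes. Take one prefix node and one suffix node for every binary word of length at most $q$, and use these edges:

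- For $|\alpha|<q$ and $u\in\{0,1\}$, action $u$ leads from prefix $\alpha$ to prefix $\alpha u$ with weight one.
- For $|\alpha|=|\beta|=q$ and $u\in\mathcal U$, action $u$ leads from prefix $\alpha$ to suffix $\beta$ with weight $h(\alpha u\beta)$.
- Action $u$ leads from suffix $u\beta$ to suffix $\beta$ with weight one.

All other weights are zero. If $|\mathcal S|\le|\mathcal U|n^2/1024$, some nonzero $h$ in this space satisfies Equation 5, and Proposition 3.6 applies.

*Part 2, lower bound.* Let $k=\lfloor n/4\rfloor-1$. For a deterministic FSC, each $g_s(\cdot\mid a^k)$ is a point mass. If $|\mathcal S|<|\mathcal U|^k$, some action word is missed by all of them. Its indicator satisfies Equation 5 and has a program with $k+1\le n/4$ nodes.

*Part 2, upper bound.* Modify the controller of Section 3.2. Let $\varphi_0$ be a point mass, and use $J=r|\mathcal U|^{r-1}$ counters. The other states are the action words of length less than $r$, with $\epsilon$ as the idle state. State $u\bar u$ plays $u$ and moves to $\bar u$. Assign each word in $\mathcal U^{r-1}$ as the exit of $r$ consecutive counters. There are at most $(r+2)|\mathcal U|^{r-1}$ states, and $a^r$ sends all of them to the idle state.

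Suppose $M=M'$, and define $x$ as in Theorem 3.5, using $a^r$ in place of $a^{J+1}$. For each $w$ with $|w|<r$, the sequence $j\mapsto cB_wx_j$ vanishes at $r$ consecutive indices in $\{1,\dots,J\}$. By Equation 3 and the Cayley–Hamilton theorem, it vanishes at all later indices. Hence $d(x_J)=0$. The first half of $x_J$ has positive mass, so Lemma 3.3 gives $R=R'$.

*Part 3.* Fix a nonconstant map $f:\mathcal U\to\{0,1\}$ and distinct positive laws $\zeta_0,\zeta_1$ on $\mathcal O$. A one-state plant draws $\mathbf O_{t+1}$ from $\zeta_{f(\mathbf U_t)}$. A four-state plant stores the last two values of $f$ and draws $\mathbf O_{t+1}$ from $\zeta_{f(\mathbf U_{t-1})}$. They are inequivalent, because $R(u,o)$ depends on $u$ only for the first. A feedback-free FSC in a stationary distribution gives both plants the same stationary action process. The two observation processes then differ by a time shift, so they have the same law. □

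Failure of universality rules out certification, even with a large safety margin.

**Corollary 3.7.** *If $\mathcal P,\mathcal P'\in\mathfrak P_n$ are inequivalent and $\theta>0$, some task has $p_T>1-\theta$ and $p'_T<\theta$. Consequently, for each logging FSC ruled out by Theorem 3.1, there is a task on which every decision rule errs with probability at least $1/2$ on one of two plants, for all $N$ and $L$.*

*Proof.* Take the admissible controller of Section 3.2 as the target. While $a$ is observed, the controller moves to $0$ and stays there, and the plant can reach any of its states. So each closed loop has a unique stationary distribution, and its stationary observation process is ergodic. By universality, some word $v$ has different probabilities $M(v)\ne M'(v)$ in the two processes.

Let the specification reject after $T$ symbols if the frequency of $v$ among them is closer to $M'(v)$ than to $M(v)$. By the ergodic theorem, $p_T\to1$ and $p'_T\to0$ as $T\to\infty$. For the second claim, apply this to the two plants of Theorem 3.1, whose data have the same distribution. □

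### 3.5 Proof of Theorem 3.2: Construction of $\Gamma_N$

By Proposition 3.4, we can choose admissible rational rows with every $\varphi_j$ within $\theta$ of $\varphi_0$. Let $L=2J+2n+1$. For $v\in\mathcal O^L$, let $\widehat{\mathbf M}(v)$ be its frequency among the $N$ trajectories or the $N$ sliding windows. Put
$$D=L+\frac{J+1}{\gamma^{J+2}},\qquad \varepsilon(\delta,N)=|\mathcal O|^LD\sqrt{\frac{2(L+1)\ln(2|\mathcal O|^L/\delta)}{N}}.$$
Appendix D proves that, for plants in $\mathfrak P_{n,\gamma}$,
$$\mathbb P\big(\|\widehat{\mathbf M}-M\|_L\le\varepsilon(\delta,N)\big)\ge1-\delta,\tag{6}$$
$$|p_T-p'_T|\le\kappa\,\|M-M'\|_L.\tag{7}$$
Here $M,M'$ refer to the logging controller and $p_T,p_T'$ to the target. The constant $\kappa$ depends only on the quantities allowed for $c_*$.

Call a plant in $\mathfrak P_{n,\gamma}$ *compatible* if, for some initial distribution, its word probabilities satisfy $\|\widehat{\mathbf M}-M'\|_L\le\varepsilon(\delta,N)$. Set $\Gamma_N=1$ exactly when a compatible plant exists and the task is safe for all compatible plants.

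The event in Equation 6 does not depend on the task. On this event the true plant is compatible, which proves part 1. Every compatible plant also satisfies $|p_T-p'_T|\le2\kappa\varepsilon(\delta,N)$. For a suitable $c_*$, this is at most $\Delta_T$ once $N\ge c_*\ln(2/\delta)/\Delta_T^2$, which proves part 2. □

## 4 Discussion and conclusions

Three consequences are worth noting. 1) Not recording the actions raises the required memory from one state to the order of the number of transition probabilities of the plant. 2) Using several logging controllers does not reduce this cost. Proposition 3.6 applies to their disjoint union, so the lower bounds hold for their total number of states. 3) The certificate needs only $n$, $\gamma$ and the two controllers. It is sound at every sample size, and its rate is uniform near plants whose Hankel rank drops.

The results also have limits. 1) The constant $\kappa_0$ comes from a compactness argument and is not explicit, and the explicit factors in our sample bound are exponential in $|\mathcal U|n^2$. Theorem 3.2 therefore establishes learnability and the rate in $N$, but no practical sample size or efficient algorithm. 2) The constants in Theorem 3.1 are not optimized. 3) Positivity of $Z$ is what lets the analyst see a probe start. We do not know whether quadratic memory suffices for all communicating plants without it.

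### AI use statement

An AI system produced this paper, including its proofs. The proofs have not been machine-checked. The values in Appendix E come from the closed formula given there.

## REFERENCES

Anonymous. Data-driven safety verification of POMDPs: Showing learnability of safety certificates via spectral learning of weighted automata. Under review at ICLR, 2027.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. In *COLT*, 2016.

B. Balle and O.-A. Maillard. Spectral learning from a single trajectory under finite-state policies. In *ICML*, 2017.

M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166, 1992.

Z. Bian, Y. Zhou, and Y. Cui. Learning from the unseen: Offline reinforcement learning with hidden actions. arXiv:2607.25241, 2026.

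M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković. Identification and the information matrix: How to get just sufficiently rich? *IEEE Transactions on Automatic Control*, 54(12), 2009.

J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In *STOC*, 1980.

P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

S. Lachapelle. On the identifiability of latent action policies. arXiv:2510.01337, 2025.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

N. Nisan. Lower bounds for non-commutative computation. In *STOC*, 1991.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

R. Raz and A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Computational Complexity*, 14(1), 2005.

F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.

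E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

## A Bounded Realizations

### A.1 Realizations along a Sequence of Plants

The following lemma replaces a lower bound on Hankel singular values. We suppress the sequence index throughout.

**Lemma A.1.** *Every sequence of pairs of plants with at most $n$ states has a subsequence, with constant numbers of states, along which the following holds. There is a fixed suffix-closed set $W\subset\Sigma^*$ with $1\le|W|\le r$ such that the matrix $H$ with rows $cB_w$, $w\in W$, has full row rank, and*
$$HB_\sigma=\widetilde B_\sigma H\qquad(\sigma\in\Sigma),$$
*where each sequence $\widetilde B_\sigma$ converges.*

*Proof.* Replacing each $B_\sigma$ by $B_\sigma/2$ multiplies $H$ by a fixed diagonal matrix and does not affect the claim. So assume that every $B_\sigma$ has $\ell^1$ operator norm at most $1/2$. Pass to a subsequence on which the numbers of states and $\rho=\dim\operatorname{span}\{cB_w:w\in\Sigma^*\}$ are constant.

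For each pair, the rows $cB_w$ tend to zero as $|w|\to\infty$. We can therefore choose $\rho$ of them spanning a parallelepiped of maximal volume, as for the barycentric spanners of Awerbuch & Kleinberg (2008). Let them form the matrix $H_0$. By Cramer's rule, $cB_w=y_wH_0$ with $\|y_w\|_\infty\le1$ for every $w$. Hence $H_0B_\sigma=D_\sigma H_0$, where the entries of $D_\sigma$ lie in $[-1,1]$. Pass to a subsequence with $y_\epsilon\to\bar y$ and $D_\sigma\to\bar D_\sigma$.

The matrix $D_w$ represents right multiplication by $B_w$ on an invariant subspace. Its spectral radius is thus at most $2^{-|w|}$, and the same holds for $\bar D_w$. Berger & Wang (1992) proved that, for a finite set of matrices, the largest norm and the largest spectral radius of products of length $k$ have the same upper exponential growth rate in $k$. So there is a $k$ such that all entries of $\bar D_w$ with $|w|=k$ are smaller than $1/\rho$ in absolute value. The same is eventually true of $D_w$.

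It follows that $\|y_{ww'}\|_\infty=\|y_{w'}D_w\|_\infty<1$ whenever $|w|=k$. A word chosen for $H_0$ has a standard basis vector as its $y_w$, so it has length less than $k$. Along a further subsequence, the chosen words are therefore constant. In particular, the rows $\bar y\bar D_w$ span $\mathbb R^\rho$.

Start with $W=\{\epsilon\}$. While some word $\sigma w$ with $w\in W$ has $\bar y\bar D_{\sigma w}$ outside the current span, add it to $W$. The final span contains $\bar y$ and is invariant, so it is $\mathbb R^\rho$. The matrix $Y$ with rows $y_w$, $w\in W$, thus has an invertible limit. Discarding finitely many terms, we may take $H=YH_0$ and $\widetilde B_\sigma=YD_\sigma Y^{-1}$. □

Since $W$ is suffix-closed, it contains $\epsilon$ and its words are shorter than $r$. Moreover,
$$cB_w=e_\epsilon^\top\widetilde B_wH\quad(w\in\Sigma^*),\qquad e_\epsilon^\top\widetilde B_w=e_w^\top\quad(w\in W).\tag{8}$$
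Consequently, for each $t$ there is $C'_t$ such that all pairs and all $x$ satisfy
$$\max_{|w|\le t}|cB_wx|\le C'_t\,d(x).\tag{9}$$
Otherwise there would be a sequence violating this bound with constants tending to infinity. Along the subsequence of Lemma A.1, Equation 8 bounds the left side by a constant times $\|Hx\|_\infty\le d(x)$, a contradiction.

### A.2 Long-Run Averages

For a stochastic matrix $G$, write $\Pi_G=\lim_k k^{-1}\sum_{i<k}G^i$.

**Lemma A.2.** *For stochastic matrices $G,G'$ of size at most $m$, there are real numbers $\alpha_0,\dots,\alpha_{2m-2}$ with*
$$\sum_i\alpha_iG^i=\Pi_G,\qquad\sum_i\alpha_iG'^{\,i}=\Pi_{G'},\qquad\sum_i|\alpha_i|\le\frac{4^m}{\tau(G)\tau(G')}.$$

*Proof.* Take the coefficients of $\prod_\lambda(z-\lambda)/(1-\lambda)$, where $\lambda$ runs over the eigenvalues other than $1$ of both matrices, with multiplicity. The eigenvalue $1$ of a stochastic matrix is semisimple. This polynomial therefore acts as the identity on that eigenspace, and as zero on the other generalized eigenspaces. The bound follows from $|\lambda|\le1$. □

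### A.3 Proof of Lemma 3.3

Let $m=\mathbf 1^\top z$ and $m'=\mathbf 1^\top z'$, so $|m-m'|=|cx|\le d(x)$. By irreducibility, $\Pi_{\bar P}z=m\pi$ and $\Pi_{\bar P'}z'=m'\pi'$. Lemma A.2 gives
$$mR(w)-m'R'(w)=\sum_{i\le2n-2}\alpha_i\,|\mathcal U|^{-i}\sum_{w'\in\Sigma^i}cB_{w'w}x.$$
For $|w|\le t$, Equation 9 bounds this by a constant times $d(x)/(\tau(\bar P)\tau(\bar P'))$. Since $0\le R'\le1$,
$$m|R(w)-R'(w)|\le|mR(w)-m'R'(w)|+|m-m'|.$$
The last term is absorbed in the constant because $\tau(\bar P)\tau(\bar P')\le4^n$. □

## B Proof of Proposition 3.4

Put $p=6|\mathcal U|n^2+2n$. Since $|\mathcal U|\ge2$, we have $J\ge p+r^2$. In Sections B.1 and B.2, the row coordinates are algebraically independent over $\mathbb Q$.

### B.1 Some Probe Detects the Difference

Let $c$ and $B_{u,o}$ now belong to an arbitrary real WFA of dimension at most $r$, and define $\ell_{s,v}$ by Equation 2. Put $E_v=\operatorname{span}\{cB_{(\bar u,v)}:\bar u\in\mathcal U^{|v|}\}$.

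**Lemma B.1.** *Let $\mathcal V\subset\mathcal O^*$ be a suffix-closed set of at most $r$ words such that $\sum_{v\in\mathcal V}E_v$ is the space of all row vectors. Let $x_1,\dots,x_J$ be nonzero vectors. Suppose that a field $F\subset\mathbb R$ of transcendence degree at most $p$ over $\mathbb Q$ contains the entries of $c$, of each $x_j$, and of each $B_{u,o}$ with $o$ occurring in $\mathcal V$. Then $\ell_{j,v}x_j\ne0$ for some $j$ and some $v\in\mathcal V$.*

The WFA and the vectors may depend on the controller. The bound on the transcendence degree limits how many rows they can be adapted to.

*Proof.* Let $F_j$ be generated over $F$ by rows $1,\dots,j-1$. Call $j$ *free* if $j\ge r$ and the coordinates of row $j$ are algebraically independent over $F_j$.

*Step 1: many indices are free.* Let $Q$ be the total number of row coordinates, and let $k$ be the number of rows $j$ that are dependent over $F_j$. Additivity of transcendence degree gives
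$$Q\le\operatorname{trdeg}_{\mathbb Q}F_{J+1}\le p+Q-k.$$
So $k\le p$, and at least $J-p-(r-1)\ge r(r-1)+1$ indices are free.

*Step 2: a free row produces no accidental zero.* Let $j\ge r$ and $0\le i<j$. Words in $\mathcal V$ are shorter than $r$, and reaching probe $j'$ through the counters takes $j'+1$ observations. A controller started in $i$ and fed $v\in\mathcal V$ thus visits only probes below $j$. Hence $\ell_{i,v}$ has entries in $F_j$. Define
$$E^j_v=\operatorname{span}\{\ell_{i,v}:0\le i<j\}\subseteq E_v.$$

We claim the following.

> **(∗)** Let $j$ be free, let $ov\in\mathcal V$ with $o\in\mathcal O$, and suppose $E^j_v=E_v$. If a vector $y$ has entries in $F_j$ and is not annihilated by $E_{ov}$, then $\ell_{j,ov}\,y\ne0$.

Indeed, the definition of probe $j$ gives
$$\ell_{j,ov}\,y=\sum_u\sum_{i<j}\varphi_j(u)\,\eta_j(i)\,\big(\ell_{i,v}B_{u,o}\,y\big).\tag{10}$$
The rows $\ell_{i,v}B_{u,o}$ span $\sum_uE_vB_{u,o}=E_{ov}$. So the numbers in parentheses lie in $F_j$ and are not all zero. They are the values of the right side of Equation 10 when $\varphi_j$ and $\eta_j$ are replaced by point masses. That side is therefore a nonzero polynomial over $F_j$ in the coordinates of row $j$. As $j$ is free, its value is nonzero.

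*Step 3: some free index is saturated.* Call $j$ *saturated* if $E^j_v=E_v$ for all $v\in\mathcal V$. Suppose $j$ is free and not saturated, and take a shortest word of $\mathcal V$ at which equality fails. It is nonempty because $\ell_{0,\epsilon}=c$. Write it as $ov$. Since $\mathcal V$ is suffix-closed, $E^j_v=E_v$.

Both $E^j_{ov}$ and $E_{ov}$ are spanned by rows over $F_j$. So some vector $y$ over $F_j$ is annihilated by the first space but not by the second. By (∗), $\ell_{j,ov}\notin E^j_{ov}$.

Thus every free unsaturated index increases the nondecreasing quantity $\sum_{v\in\mathcal V\setminus\{\epsilon\}}\dim E^j_v$. This quantity is at most $r(r-1)$. By Step 1, some free $j$ is saturated.

*Step 4: conclusion.* Take such a $j$. Since $x_j\ne0$, it is not annihilated by some $E_v$ with $v\in\mathcal V$. If $v=\epsilon$, then $\ell_{j,\epsilon}x_j=cx_j\ne0$. Otherwise apply (∗) with $y=x_j$. □

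### B.2 The Uniform Inequality

Suppose no $\kappa_0$ satisfies Equation 4. Then there is a sequence of plant pairs and vectors $x$ such that every $d(x_j)$ is positive and
$$|\ell_{j,v}x_j|/d(x_j)\to0\qquad(1\le j\le J,\ |v|<r).\tag{11}$$
Pass to the subsequence of Lemma A.1. By Equation 8, $d(x_j)\le C\|Hx_j\|_\infty$ for a constant $C$. In particular, $Hx_j\ne0$.

Divide $Hx_j$ by a coordinate of largest absolute value, and call the result $\widetilde x_j$. Along a further subsequence, the positions of these coordinates are constant and each $\widetilde x_j$ converges to a nonzero vector $\bar x_j$. Let $\bar B_\sigma=\lim\widetilde B_\sigma$ and $\bar c=e_\epsilon^\top$, and form $\bar\ell_{j,v}$ from them by Equation 2. Equations 8 and 11 give
$$\bar\ell_{j,v}\,\bar x_j=0\qquad(1\le j\le J,\ |v|<r).\tag{12}$$

We check that this limit satisfies the hypotheses of Lemma B.1. Let $\mathcal V$ consist of the observation parts of the words in $W$. It is suffix-closed and has at most $r$ elements. By Equation 8, $\bar c\bar B_w=e_w^\top$ for $w\in W$, so the spanning condition holds.

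Let $\mathcal O'$ consist of $a$, $b$ and the symbols occurring in $\mathcal V$. Each of the latter begins some nonempty word of $\mathcal V$, so $|\mathcal O'|\le2n+1$. Consider the following parameters: the free entries of the two transition kernels, the entries of the two observation kernels at symbols in $\mathcal O'$, and the entries of $x$. Their number is at most
$$2|\mathcal U|n(n-1)+2|\mathcal U|n(2n+1)+2n=p.$$
The entries of the vectors $\widetilde x_j$, and of the matrices
$$\widetilde B_{u,o}=HB_{u,o}H^\top(HH^\top)^{-1}\qquad(o\in\mathcal O'),$$
are fixed rational functions over $\mathbb Q$ of these parameters. Their denominators do not vanish along the sequence.

Any $p+1$ rational functions of $p$ variables satisfy a nonzero polynomial relation over $\mathbb Q$. Such a relation holds along the sequence, and hence in the limit. The limiting entries therefore generate a field of transcendence degree at most $p$. Lemma B.1 now contradicts Equation 12, so the rows are admissible.

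### B.3 The Set of Admissible Rows

Admissibility is a first-order statement over the reals about the row coordinates. By the Tarski–Seidenberg theorem, the inadmissible choices form a semialgebraic set. By Section B.2, this set consists of algebraically dependent tuples, so it has measure zero. A semialgebraic set of measure zero lies in a proper algebraic subset. The complement of that subset is dense, open and of full measure. □

## C Proof of Proposition 3.6

The plant stores the running value of the program in differences between probabilities of states that look identical to the observer.

Let $N_u\in\mathbb R^{m\times m}$ be the weighted adjacency matrix of the program under action $u$. Let $e_{\rm in}$ and $e_{\rm out}$ indicate its first and last nodes. Then $e_{\rm out}^\top N_{\bar u}e_{\rm in}$ equals $h(\bar u)$ when $|\bar u|=k$, and is zero otherwise. Any product of $k+1$ of the matrices $N_u$ vanishes.

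**The plant.** The states are triples $(i,\xi,\omega)$, where $i$ is a node and $\xi,\omega\in\{\pm1\}$. Let $\chi(a)=1$, and let $\chi(o)=-1/(|\mathcal O|-1)$ for $o\ne a$. For every action, set
$$Z(o\mid i,\xi,\omega)=\frac{1+\omega\chi(o)/2}{|\mathcal O|}.$$
This is a positive kernel. Let $Z_o$ be the corresponding diagonal matrix. Define linear maps $\Lambda:\mathbb R^{4m}\to\mathbb R^m$ and $\Psi:\mathbb R^m\to\mathbb R^{4m}$, and a vector $y$, by
$$(\Lambda x)_i=\sum_{\xi,\omega}\xi\,x(i,\xi,\omega),\qquad(\Psi z)(i,\xi,\omega)=\xi\Big(\frac14+\omega\frac{|\mathcal O|-1}{2}\Big)z_i,\qquad y(i,\xi,\omega)=\frac{\omega}{4m}.$$
Summing over the signs gives
$$\mathbf 1^\top Z_o\Psi=0,\qquad\Lambda Z_o\mathbf 1=\Lambda Z_oy=0,\qquad\frac{\mathbf 1^\top Z_o\mathbf 1}{4m}=\frac1{|\mathcal O|},\qquad\mathbf 1^\top Z_oy=\frac{\chi(o)}{2|\mathcal O|},$$
$$\Lambda Z_o\Psi=\frac{1+(|\mathcal O|-1)\chi(o)}{|\mathcal O|}\,I=\mathbf 1_{\{o=a\}}I.$$
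The transition matrices are
$$P_u=\frac{\mathbf 1\mathbf 1^\top}{4m}+\lambda\Big[\Psi\big(e_{\rm in}\mathbf 1^\top+N_u\Lambda\big)+y\,e_{\rm out}^\top\Lambda\Big].$$
Their columns sum to one because $\mathbf 1^\top\Psi=0$ and $\mathbf 1^\top y=0$. Fix $\lambda>0$ small enough that all entries are positive. Then $A_{u,o}=Z_oP_u$.

**Its dynamics.** Fix an initial vector $x$ and a word $(u_1,o_1)(u_2,o_2)\cdots$. Let $m_t$ and $z_t$ be the images under $\mathbf 1^\top$ and $\Lambda$ of $A_{(u_{1:t},o_{1:t})}x$. The identities above give
$$m_{t+1}=\frac{m_t}{|\mathcal O|}+\frac{\lambda\chi(o_{t+1})}{2|\mathcal O|}\,e_{\rm out}^\top z_t,\qquad z_{t+1}=\lambda\mathbf 1_{\{o_{t+1}=a\}}\big(m_te_{\rm in}+N_{u_{t+1}}z_t\big).$$
Unroll the second recursion. For $t\ge k+1$ the term containing $z_0$ vanishes, and only the term with exactly $k$ factors $N_u$ contributes to $e_{\rm out}^\top z_t$. Hence, for $t\ge k+1$,
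$$m_{t+1}-\frac{m_t}{|\mathcal O|}=\frac{\lambda^{k+2}\chi(o_{t+1})}{2|\mathcal O|}\,\mathbf 1_{\{o_{t-k:t}=a^{k+1}\}}\,m_{t-k-1}\,h(u_{t-k+1:t}).\tag{13}$$

**Part 1.** Take $x=\pi$ and $t=k+1$, let all observations be $a$, and choose $u_{2:k+1}$ with $h(u_{2:k+1})\ne0$. The right side of Equation 13 is then nonzero. For the uniform one-state plant, the left side is always zero.

**Part 2.** Let $|v|=t\ge k+1$ and $o\in\mathcal O$. Substitute Equation 13 into Equation 1 to compute $M(vo)-M(v)/|\mathcal O|$. The action $u_{t+1}$ sums out, and the result is zero unless $v$ ends in $a^{k+1}$. In that case,
$$g_s(u_{1:t}\mid v)=\sum_{s'}\big[K_{(u_{1:t-k},\,v_{1:t-k})}\big]_{s',s}\;g_{s'}(u_{t-k+1:t}\mid a^k).$$
The factor $m_{t-k-1}$ does not depend on $u_{t-k+1:t}$. Summing over these $k$ actions gives zero, by Equation 5.

So $M(vo)=M(v)/|\mathcal O|$ whenever $|v|\ge k+1$, for every initial distribution. The observations from time $k+2$ onward are therefore independent and uniform. If the closed loop is stationary, the same holds for the whole process. □

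## D Error Analysis

### D.1 Proof of Equation 6

Consider the single-trajectory regime. From any closed-loop state, with probability at least $\beta=\gamma^{J+2}$, the next $J+1$ observations are all $a$ and the plant ends in a prescribed state. The controller is then idle. By coupling, the laws of the closed-loop state after $i$ steps, from any two initial distributions, are within $(1-\beta)^{\lfloor i/(J+1)\rfloor}$ in total variation.

Fix $v\in\mathcal O^L$. Form the Doob martingale of $N\widehat{\mathbf M}(v)$ by revealing the closed-loop states and observations at times $0,\dots,N+L-1$ in order. Consider its increment at time $t$:

- Windows that end before $t$ contribute zero.
- The at most $L$ windows that contain $t$ contribute at most one each.
- Later windows contribute at most $\sum_{i\ge0}(1-\beta)^{\lfloor i/(J+1)\rfloor}=(J+1)/\beta$ in total.

So there are $N+L\le(L+1)N$ increments, each bounded by $D$ in absolute value. By stationarity, $\widehat{\mathbf M}(v)$ has mean $M(v)$. Azuma's inequality gives
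$$\mathbb P\big(|\widehat{\mathbf M}(v)-M(v)|>e\big)\le2\exp\Big(-\frac{Ne^2}{2(L+1)D^2}\Big)\qquad(e>0).$$
For independent trajectories, Hoeffding's inequality gives a stronger bound. A union bound over $\mathcal O^L$ proves Equation 6. □

### D.2 Proof of Equation 7

Let $G$ and $G'$ be the transition matrices of the two target closed loops. For plants in $\mathfrak P_{n,\gamma}$ with a given number of states, the zero pattern of $G$ is fixed by the target controller. The multiplicity of its eigenvalue $1$ is the number of closed classes, and is thus constant. Hence $\tau(G)$ is a continuous positive function on a compact set, and is bounded away from zero. The same holds for $\tau(G')$, $\tau(\bar P)$ and $\tau(\bar P')$.

By Lemma A.2, $p_T-p'_T$ is a linear combination, with a bounded number of bounded coefficients, of the differences
$$\mathbb P(\mathbf O_{i+1:i+T}\in\mathcal L_{\rm safe})-\mathbb P'(\mathbf O_{i+1:i+T}\in\mathcal L_{\rm safe}).$$
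Here the loops start from $\pi\otimes\nu_0$ and $\pi'\otimes\nu_0$, and $i$ is less than $2n$ times the number of target states. By Equation 1, each difference is at most $\sum_{w\in\Sigma^{i+T}}|R(w)-R'(w)|$ in absolute value, whatever the specification. Theorem 3.5 bounds this sum by a constant times $\|M-M'\|_L$. □

## E Numerical Analysis

We revisit the single-trajectory example of Anonymous (2027, Appendix E.2). The plant is either stable or degraded, and its sensor reports "normal" or "alert" with error probability $0.03$. The logging controller has one state, and plays "hold" with probability $0.75$ and "recover" with probability $0.25$. A word of length $T=3$ is unsafe if an alert follows a normal reading. The safety threshold is $0.85$.

Suppose a stationary loop degrades with probability $\alpha$ and recovers with probability $\beta$ at each step. The pattern "normal, alert" can occur at two mutually exclusive positions, so
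$$p_3=1-2\Big(0.97\cdot0.03+0.94^2\,\frac{\alpha\beta}{\alpha+\beta}\Big).$$

| Plant | $\alpha$ (hold, recover) | $\beta$ (hold, recover) | $p_3$, logging controller | $p_3$, always recover |
|---|---|---|---|---|
| Original | $(0.03,\ 0.03)$ | $(0.03,\ 0.21)$ | $0.9039$ | $0.8954$ (safe) |
| Modified | $(0.01,\ 0.09)$ | $(0.03,\ 0.21)$ | $0.9039$ | $0.8305$ (unsafe) |

Under the logging controller, both plants have $\alpha=0.03$ and $\beta=0.075$, so their observation laws coincide. No amount of these data can decide whether always recovering is safe. By Theorem 3.2, a logging controller with more memory makes this decidable from observations alone, with action probabilities arbitrarily close to $(0.75,0.25)$.
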